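# A Short Proof of the Complexity Theorem for Multi-Level Monte Carlo Metamodeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenbaum and Staum bounded the number of simulation replications that multi-level Monte Carlo (MLMC) needs to approximate a response surface to a given mean integrated squared error. Their theorem assumes that squared bias and refinement variance decay at a common geometric rate, that single-level variance is bounded, and that the designs grow at most geometrically. Its proof appeals to the general MLMC complexity theorem. We give a short, self-contained proof with the same hypotheses and conclusions. We scale the classical allocation of replications from the finest level, so that one geometric sum controls both error and cost and rounding produces no additional cost term. We also derive all three bias and variance conditions from one pathwise inequality, under the original assumptions of a compact domain, Lipschitz output with finite second moments, and localized non-negative weights.

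## 1 Introduction

The expected output of a stochastic simulation, viewed as a function of the input parameters, is called the response surface. A metamodel estimates this function from replications run at finitely many design points. Small bias calls for many design points, and small variance calls for many replications. The cost of standard Monte Carlo is the product of these two numbers. Multi-level Monte Carlo (MLMC), developed by Heinrich (2001) for parametric integration and by Giles (2008) for stochastic differential equations, saves effort by running most replications on coarse designs.

Rosenbaum and Staum (2015, Theorem 1) quantified this saving for metamodeling, under four conditions on bias, variance, and design size. For the MLMC bounds, they refer to the proof of Cliffe et al. (2011). That proof has three cases. In each, it chooses sample sizes, checks the variance, bounds the cost, and shows that an extra cost caused by rounding does not dominate. The sample sizes can be written in one formula (Giles, 2013, 2015), which leaves two sums to estimate and compare. Lang (2015) avoids the rounding term with a different allocation, but her bounds are larger by logarithmic factors in two of the three cases.

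Our first contribution is a proof of the full theorem of Rosenbaum and Staum that uses one allocation and one sum. We take the target for the total variance to be the variance bound for a *single replication at the finest level*. The resulting sample sizes are $m, mt, mt^2,\ldots$, counting from that level, where $m\ge1$ and $t>1$. Rounding therefore at most doubles them. The number $m$ is itself a geometric sum, which cancels from the error bound and is squared in the cost bound. The three cases appear only when $m$ is evaluated at the end. The rates and the ratio $t$ are classical; what we simplify is the proof.

Our second contribution concerns the verification of the conditions for Lipschitz simulation output on a compact domain, with localized weights. Rosenbaum and Staum use a lemma and four propositions for this purpose. We bound the approximation error along each sample path before taking expectations, and all three bias and variance conditions follow from that bound.

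Section 2 defines the estimator and computes its error and cost. Section 3 contains both proofs, which use no results from the MLMC literature. Appendix A identifies the ideas taken from earlier work and compares the arguments.

## 2 Multi-Level Monte Carlo Metamodeling

We use the framework and notation of Rosenbaum and Staum (2015).

### 2.1 The Estimator

The simulation output is a measurable function $Y:\Theta\times\Omega\to\mathbb R$, where $\Theta\subset\mathbb R^d$ carries Lebesgue measure and $\Omega$ is a probability space. The response surface is $\mu(\theta)=\mathbb E[Y(\theta)]$. A random number stream $\varpi=(\omega^1,\omega^2,\ldots)$ consists of independent draws from $\Omega$.

Level $\ell=0,1,\ldots$ has a design $\mathcal T_\ell=\{\theta_1^\ell,\ldots,\theta_{N_\ell}^\ell\}\subset\Theta$. Write $\hat\mu_\ell(\theta,M,\varpi)$ for the prediction at $\theta$ obtained by running the replications $\omega^1,\ldots,\omega^M$ at every point of $\mathcal T_\ell$. In this framework, predictions are jointly measurable in $\theta$ and $\varpi$, and their mean $\mu_\ell(\theta)$ does not depend on $M$. We omit $\varpi$ inside expectations and variances.

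Standard Monte Carlo returns $\hat\mu_L(\cdot,M,\varpi)$ for some $L$ and $M$. To define MLMC, put $\hat\mu_{-1}=0$ and form the refinements

$$\widehat{\Delta\mu}_\ell(\theta,M,\varpi)=\hat\mu_\ell(\theta,M,\varpi)-\hat\mu_{\ell-1}(\theta,M,\varpi).$$

Given positive integers $M_0,\ldots,M_L$ and independent streams $\varpi^0,\ldots,\varpi^L$, MLMC returns

$$\hat\mu(\theta)=\sum_{\ell=0}^L\widehat{\Delta\mu}_\ell(\theta,M_\ell,\varpi^\ell).\tag{1}$$

### 2.2 Error and Cost

Accuracy is measured by the mean integrated squared error, $\mathrm{MISE}=\mathbb E\|\hat\mu-\mu\|_2^2$, where norms of functions are taken over $\Theta$. The means of the terms in Equation (1) telescope to $\mu_L(\theta)$, and their variances add by independence. Integrating squared bias plus variance and using Tonelli's theorem gives

$$\mathrm{MISE}=\|\mu_L-\mu\|_2^2+\sum_{\ell=0}^L\left\|\mathrm{Var}\left[\widehat{\Delta\mu}_\ell(\cdot,M_\ell)\right]\right\|_1.\tag{2}$$

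For standard Monte Carlo, the sum is replaced by $\|\mathrm{Var}[\hat\mu_L(\cdot,M)]\|_1$.

Cost is the total number of replications over all design points. Standard Monte Carlo costs $MN_L$. With $N_{-1}=0$, the cost of MLMC satisfies

$$C\le\sum_{\ell=0}^L M_\ell\,(N_\ell+N_{\ell-1}),\tag{3}$$

whether or not the designs are nested.

## 3 Theoretical Analysis

The complexity theorem assumes that there are constants $s>1$ and $\alpha,\gamma,b,\bar v,\sigma,c>0$ for which the following conditions hold for every positive integer $M$.

1. **Bias.** $\|\mu_\ell-\mu\|_2^2\le b^2s^{-2\alpha\ell}$ for $\ell\ge0$.
2. **Single-level variance.** $\|\mathrm{Var}[\hat\mu_\ell(\cdot,M)]\|_1\le\bar v/M$ for $\ell\ge0$.
3. **Refinement variance.** $\|\mathrm{Var}[\widehat{\Delta\mu}_\ell(\cdot,M)]\|_1\le\sigma^2s^{-2\alpha\ell}/M$ for $\ell\ge1$.
4. **Design size.** $N_\ell\le cs^{\gamma\ell}$ for $\ell\ge0$.

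Sections 3.1 and 3.2 derive Conditions 1–3 from assumptions on the simulation and the metamodeling scheme. Section 3.3 proves the theorem from Conditions 1–4 alone and can be read independently.

### 3.1 Simulation Output and Metamodeling Scheme

The following assumptions are those of Rosenbaum and Staum (2015).

**Assumption 1** The set $\Theta$ is compact.

**Assumption 2** $\mathbb E[Y(\theta)^2]<\infty$ at every $\theta\in\Theta$.

**Assumption 3** For some random variable $\kappa\ge0$ with $\mathbb E[\kappa^2]<\infty$, almost every sample path satisfies $|Y(\theta)-Y(\theta')|\le\kappa\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.

**Assumption 4** The predictions have the form

$$\hat\mu_\ell(\theta,M,\varpi)=\frac1M\sum_{j=1}^M\hat Y_\ell(\theta,\omega^j),\qquad \hat Y_\ell(\theta,\omega)=\sum_{i=1}^{N_\ell}w_i^\ell(\theta)\,Y(\theta_i^\ell,\omega),$$

with deterministic weights $w_i^\ell(\theta)\ge0$. For some $s>1$ and $\alpha>0$, there are non-negative sequences $p_\ell,r_\ell=\mathcal O(s^{-\alpha\ell})$ such that, for every $\theta$ and $\ell$, the index set $I=\{i:\|\theta_i^\ell-\theta\|\le r_\ell\}$ satisfies

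$$\sum_{i\notin I}w_i^\ell(\theta)\le p_\ell\qquad\text{and}\qquad\Big|1-\sum_{i\in I}w_i^\ell(\theta)\Big|\le p_\ell.$$

### 3.2 Bias and Variance

**Proposition 1** *Assumptions 1–4 imply Conditions 1–3, with the same $s$ and $\alpha$.*

*Proof.* Fix $\theta_0\in\Theta$ and put $G=|Y(\theta_0)|+\kappa\operatorname{diam}\Theta$. By Assumptions 1–3, $G$ is square integrable and, almost surely, $|Y(\theta)|\le G$ for all $\theta$. Writing $w_i=w_i^\ell(\theta)$, we have

$$\hat Y_\ell(\theta)-Y(\theta)=\sum_{i\in I}w_i\big(Y(\theta_i^\ell)-Y(\theta)\big)+\sum_{i\notin I}w_iY(\theta_i^\ell)-\Big(1-\sum_{i\in I}w_i\Big)Y(\theta).$$

Assumptions 3 and 4 now give, almost surely and for all $\theta$ and $\ell$,

$$|\hat Y_\ell(\theta)-Y(\theta)|\le(1+p_\ell)r_\ell\kappa+2p_\ell G\le Zs^{-\alpha\ell},\tag{4}$$

where $Z$ is a fixed multiple of $\kappa+G$ and so is square integrable. Consequently,

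$$|\mu_\ell(\theta)-\mu(\theta)|\le\mathbb E[Z]s^{-\alpha\ell},\qquad|\hat Y_\ell(\theta)|\le G+Z,\qquad|\hat Y_\ell(\theta)-\hat Y_{\ell-1}(\theta)|\le(1+s^\alpha)Zs^{-\alpha\ell},$$

the last for $\ell\ge1$. An average of $M$ independent copies of a random variable $X$ has variance at most $\mathbb E[X^2]/M$. Squaring the three bounds, taking expectations, and integrating over $\Theta$, which has finite measure, therefore yields Conditions 1, 2, and 3, respectively. $\square$

### 3.3 Computational Complexity

**Theorem 1** (Rosenbaum and Staum, 2015) *Suppose that Conditions 1–4 hold, and let $\phi=\gamma/(2\alpha)$. As $\epsilon\to0$, standard Monte Carlo can achieve $\mathrm{MISE}<\epsilon^2$ at cost $\mathcal O(\epsilon^{-2(1+\phi)})$, and MLMC can do so at cost*

- $\mathcal O(\epsilon^{-2})$ *if* $\phi<1$,
- $\mathcal O(\epsilon^{-2}(\log\epsilon^{-1})^2)$ *if* $\phi=1$,
- $\mathcal O(\epsilon^{-2\phi})$ *if* $\phi>1$.

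*Proof.* Put $v=\max\{\bar v,\sigma^2\}$. Let $L$ be the least non-negative integer for which $n=s^{\alpha L}$ satisfies $(b^2+v)/n^2<\epsilon^2$. By minimality, $n=\mathcal O(\epsilon^{-1})$. Note also that $s^{\gamma L}=n^{2\phi}$.

Standard Monte Carlo on $\mathcal T_L$ with $M=\lceil n^2\rceil$ has MISE at most $(b^2+v)/n^2<\epsilon^2$ and cost at most $2cn^{2+2\phi}$, as required.

For MLMC, set

$$t=s^{\alpha+\gamma/2},\qquad\rho=s^{\alpha-\gamma/2},\qquad m=\sum_{j=0}^L\rho^j,\qquad M_{L-j}=\lceil mt^j\rceil\quad(0\le j\le L).\tag{5}$$

Since $mt^j\ge1$, we have $mt^j\le M_{L-j}\le2mt^j$. Level $L-j$ contributes at most $vn^{-2}s^{2\alpha j}/M_{L-j}$ to Equation (2), by Condition 3 or, at level zero, by Condition 2. It contributes at most $2cn^{2\phi}s^{-\gamma j}M_{L-j}$ to Equation (3), by Condition 4. Because $s^{2\alpha}/t=s^{-\gamma}t=\rho$, summing over $j$ gives

$$\mathrm{MISE}\le\frac{b^2}{n^2}+\frac{v}{n^2m}\sum_{j=0}^L\rho^j=\frac{b^2+v}{n^2}<\epsilon^2,\qquad C\le4cn^{2\phi}m\sum_{j=0}^L\rho^j=4c\,(n^\phi m)^2.\tag{6}$$

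The geometric sum $m$ has first term $1$ and last term $\rho^L=n^{1-\phi}$. Hence $m=\mathcal O(n^{1-\phi})$ if $\phi<1$, $m=L+1$ if $\phi=1$, and $m=\mathcal O(1)$ if $\phi>1$. The three cost bounds follow from Equation (6), since $n=\mathcal O(\epsilon^{-1})$ and $L=\mathcal O(\log\epsilon^{-1})$. $\square$

By Proposition 1, the theorem applies in particular under Assumptions 1–4 and Condition 4.

The proof also shows where the saving comes from. Both cost bounds contain the factor $n^{2\phi}$, which pays for one pass over the finest design. For standard Monte Carlo, this is multiplied by $n^2$. For MLMC, it is multiplied by $m^2$.

For example, take $s=2$, $\alpha=1$, and $\gamma=d$, as for nearest-neighbor approximation on grids of $2^{d\ell}$ points in $[0,1]^d$. If $d=2$, Equation (5) becomes $M_\ell=(L+1)4^{L-\ell}$. If $d\ge4$, then $m<2$, so two replications per point on the finest grid suffice at every accuracy.

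**Remark 1** Once $L$ is chosen, the allocation in Equation (5) does not involve $b$, $\bar v$, $\sigma$, or $c$. For each fixed $\ell$, the sample size $M_\ell$ is non-decreasing in $L$. An experiment can therefore be extended to a larger $L$ without discarding any replications.

## A Relation to Previous Research

### A.1 The Allocation of Replications

Geometrically decreasing sample sizes appear in Heinrich (2001) and Giles (2008). Let $V_\ell$ and $C_\ell$ bound the variance and cost of one replication at level $\ell$. For a variance target $\tau$, the optimal real-valued allocation and its cost are

$$M_\ell=\frac1\tau\sqrt{\frac{V_\ell}{C_\ell}}\sum_{k=0}^L\sqrt{V_kC_k}\qquad\text{and}\qquad\frac1\tau\Big(\sum_{k=0}^L\sqrt{V_kC_k}\Big)^2$$

(Giles, 2013, §1.2). The shortest earlier route we know to the full theorem takes $\tau=\epsilon^2/2$ and rounds upward, which adds $\sum_\ell C_\ell$ to the cost bound (see Giles, 2015). It then estimates both sums and checks, in each case, that the second is no larger in order than the claimed bound.

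Equation (5) is this same square-root allocation, applied to the geometric bounds with $\tau=V_L$. That choice cancels the constants from the sample sizes and makes each of them at least one before rounding. The second sum and its three comparisons disappear. The proof does not use the optimality of the allocation.

Specifying sample sizes in terms of the finest level is also an established practice; see Barth et al. (2011). The argument closest to ours in this respect is Theorem 1 of Lang (2015), which likewise absorbs rounding into a constant factor. In our notation, it takes

$$M_\ell=\left\lceil s^{2\alpha(L-\ell)}\ell^{1+\delta}\right\rceil\qquad(\ell\ge1)$$

for a fixed $\delta>0$. For $\phi\ge1$, it gives the cost bound $\mathcal O(\epsilon^{-2\phi}(\log\epsilon^{-1})^{2+\delta})$, which is weaker than Theorem 1. Our proof combines that treatment of rounding with the square-root allocation and so loses no logarithmic factor.

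### A.2 Other Variance Rates

The theorem of Cliffe et al. (2011) allows the refinement variance to decay as $s^{-\beta\ell}$, whereas Rosenbaum and Staum have $\beta=2\alpha$. Our argument applies whenever $0<\beta\le2\alpha$. Replace $2\alpha$ by $\beta$ in Condition 3, and take

$$t=s^{(\beta+\gamma)/2},\qquad\rho=s^{(\beta-\gamma)/2},\qquad m=\sum_{j=0}^L\rho^j,\qquad M_{L-j}=\left\lceil s^{(2\alpha-\beta)L}mt^j\right\rceil.$$

The quantities being rounded are still at least one, and level $L-j$ still contributes at most $v\rho^j/(n^2m)$ to the MISE. The cost is at most $4cn^2(m/\rho^L)^2$. This is $\mathcal O(\epsilon^{-2})$ if $\beta>\gamma$, $\mathcal O(\epsilon^{-2}(\log\epsilon^{-1})^2)$ if $\beta=\gamma$, and $\mathcal O(\epsilon^{-2-(\gamma-\beta)/\alpha})$ if $\beta<\gamma$, in agreement with the known rates. The general theorem also covers some cases with $\beta>2\alpha$. We do not treat those cases, and Theorem 1 does not involve them.

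### A.3 Error Analysis

The separation of nearby from distant design points in Proposition 1 comes from Rosenbaum and Staum (2015). They carry it out once for bias and again for refinement variance. Zhang and Chen (2025) follow the same pattern for the estimation of variance functions. The principle that one strong error estimate controls both quantities is standard in MLMC; see Giles (2008) and Lemma 2 of Lang (2015). Equation (4) applies that principle to metamodeling and takes the place of Lemma 1 and Propositions 1–4 of Rosenbaum and Staum.

## References

Barth, Andrea, Christoph Schwab, Nathaniel Zollinger. 2011. Multi-level Monte Carlo finite element method for elliptic PDEs with stochastic coefficients. *Numerische Mathematik* **119**(1) 123–161.

Cliffe, K. A., M. B. Giles, R. Scheichl, A. L. Teckentrup. 2011. Multilevel Monte Carlo methods and applications to elliptic PDEs with random coefficients. *Computing and Visualization in Science* **14**(1) 3–15.

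Giles, Michael B. 2008. Multilevel Monte Carlo path simulation. *Operations Research* **56**(3) 607–617.

Giles, Michael B. 2013. Multilevel Monte Carlo methods. *Monte Carlo and Quasi-Monte Carlo Methods 2012*. Springer-Verlag, 83–103. arXiv:1304.5472.

Giles, Michael B. 2015. Multilevel Monte Carlo methods. *Acta Numerica* **24** 259–328.

Heinrich, Stefan. 2001. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, *Lecture Notes in Computer Science*, vol. 2179. Springer-Verlag, 58–67.

Lang, Annika. 2015. A note on the importance of weak convergence rates for SPDE approximations in multilevel Monte Carlo schemes. arXiv:1508.07958.

Rosenbaum, Imry, Jeremy Staum. 2015. Multi-level Monte Carlo metamodeling. Manuscript of November 23, 2015, Northwestern University. A version appeared in *Operations Research* in 2017; result numbers cited here refer to the manuscript.

Zhang, Jingtao, Xi Chen. 2025. Multilevel Monte Carlo metamodeling for variance function estimation. arXiv:2503.19294.
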